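# A short proof of Vitale's symmetrization theorem for Gaussian measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Vitale's theorem that Steiner symmetrizations can drive a Gaussian distribution on $\mathbb{R}^d$ to a spherically symmetric limit. The proof rests on the orthogonality property of conditional expectation and uses one fixed cycle of $d+1$ directions for all Gaussian distributions.

## 1. Introduction

Vitale [8] extended Steiner symmetrization from convex bodies to probability measures and showed that a suitable sequence of symmetrizations makes any nondegenerate Gaussian measure spherically symmetric in the limit. His argument tracks the eigenvalues of the covariance matrix. Here we obtain the theorem without computing the effect of a symmetrization on that matrix. The Pythagorean theorem forces the steps to become small, so the moment relations created by one step nearly survive a whole cycle of directions. For a suitable cycle, these relations together say that the mean is zero and the covariance is a multiple of the identity.

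## 2. Symmetrization along a fixed cycle

### 2.1. Background

Let $X=(X^1,\dots,X^d)'$ be a random vector with $E\|X\|<\infty$, let $u$ be a unit vector, and write $\Pi=I-uu'$. Following [8], the *Steiner symmetrization* of $X$ in the direction $u$ is

$$X_u=X-hu,\qquad h=E[u'X\mid \Pi X]. \tag{1}$$

That is, the mass on each line parallel to $u$ is translated until its center lies in $u^\perp$.

For Gaussian $X$, the proof in [8] computes the covariance matrix of $X_u$. It shows that a well-chosen $u$ replaces two eigenvalues by their arithmetic and harmonic means, and then appeals to the convergence of the iterated means.

The shortest alternative we know goes through the level ellipsoids of the density. A centered ellipsoid can be turned into a ball by $d-1$ classical symmetrizations; see Burchard and Fortier [1, Lemma 6.3 and the accompanying discussion], who credit Klartag and Milman [6]. That argument also computes the matrix of the symmetral, and it selects each direction from the current ellipsoid. One could instead apply to the ellipsoid the convergence theorems for periodic directions of Eggleston [3, p. 98] and Klain [5], which rely on the compactness theory of convex bodies.

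We use none of these results, but several of our ingredients are familiar. Identity (2) below is Proposition 1 of [8], where it is proposed as a tool for non-Gaussian questions. The second moment serves as a decreasing functional for sets in [9]. Deducing small steps from a decreasing Hilbert norm is the standard device for cyclic projections [4], and it is applied to support functions of Steiner symmetrals in [7]. Our contribution is to combine (2) with the moment relations (3), which is enough to prove the theorem.

### 2.2. The Gaussian theorem

Let $e_1,\dots,e_d$ be the standard basis and put $w=(e_1+\cdots+e_d)/\sqrt d$. The following statement contains Theorem 2 of [8].

**Theorem 1.** *Suppose that $X\sim N(\mu,\Sigma)$ in $\mathbb{R}^d$. Then (i) every $X_u$ is Gaussian, with a covariance matrix of determinant $\det\Sigma$, and (ii) the successive symmetrizations $X_1,X_2,\dots$ of $X_0=X$ in the directions*

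$$e_1,\dots,e_d,w,\quad e_1,\dots,e_d,w,\quad\dots$$

*converge in distribution to $N(0,\sigma^2I)$, where $\sigma^{2d}=\det\Sigma$.*

In particular, the limit is nondegenerate when $\Sigma$ is invertible. For singular $\Sigma$ it is the point mass at the origin.

*Proof.* (i) Gaussian conditional expectations are affine, so $h=a+b'X$ for some $a\in\mathbb{R}$ and $b\perp u$. Hence $X_u=(I-ub')X-au$ is Gaussian. The determinant is unchanged because $\det(I-ub')=1-b'u=1$.

(ii) By (1), the variable $u'X_u=u'X-h$ is orthogonal in $L^2$ to every square-integrable function of $\Pi X=\Pi X_u$. Orthogonality to $h$ gives

$$E\|X\|^2=E\|X_u\|^2+E\|X-X_u\|^2, \tag{2}$$

and orthogonality to $1$ and to $v'X_u$ gives

$$E[u'X_u]=0,\qquad E[(u'X_u)(v'X_u)]=0\quad\text{for } v\perp u. \tag{3}$$

By (2), $E\|X_n\|^2$ decreases to a limit, which we call $d\sigma^2$, and $E\|X_{n+1}-X_n\|^2\to0$.

Fix a direction $u$ of the cycle. For $n>d$, let $m\le n$ be the last step at which $u$ was used. Since $n-m\le d$, we have $X_n-X_m\to0$ in $L^2$. The sequence is bounded in $L^2$, so by Cauchy–Schwarz the first and second moments of $X_n$ and $X_m$ differ by $o(1)$. As $X_m$ satisfies (3),

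$$E[u'X_n]\to0,\qquad E[(u'X_n)(v'X_n)]\to0\quad\text{for } v\perp u.$$

Taking $u=e_i$ and $v=e_j$ shows that $EX_n\to0$ and that $E[X_n^iX_n^j]\to0$ for $i\ne j$. Taking $u=w$ and $v=e_i-e_j$ then shows that $E(X_n^i)^2-E(X_n^j)^2\to0$. The sum of the $E(X_n^i)^2$ tends to $d\sigma^2$, so each of them tends to $\sigma^2$.

Thus the mean of $X_n$ tends to $0$ and its covariance matrix tends to $\sigma^2I$. By (i), each $X_n$ is Gaussian with covariance determinant $\det\Sigma$. Therefore $X_n$ converges in distribution to $N(0,\sigma^2I)$, and $\sigma^{2d}=\det\Sigma$. □

**Remarks**

(1) The ellipsoid route of [1, 6] requires a preliminary centering, a formula for the symmetrized quadratic form, an intermediate-value choice of direction, and an induction on the dimension. All four are absent above, and the directions do not depend on $\mu$ or $\Sigma$. That route does reach its limit in finitely many steps, which is not asserted here or in [8].

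(2) Normality enters the proof of (ii) only in its last paragraph. For any $X$ with $E\|X\|^2<\infty$, the same cycle sends the mean to zero and the covariance to a multiple of $I$. With more directions and more test functions, the argument gives a further result.

**Proposition 1.** *Let $d\ge2$ and let $w_0,w_1,\dots$ be dense in $S^{d-1}$. At step $n\ge1$, symmetrize in the direction $w_k$, where $2^k$ is the largest power of $2$ dividing $n$. If $E\|X\|^2<\infty$, then the resulting sequence $(X_n)$ is tight, and each of its subsequential limits in distribution is spherically symmetric about the origin.*

*Proof.* By (2), the sequence is bounded in $L^2$, hence tight and uniformly integrable, and its increments tend to zero in $L^2$. Fix $u=w_k$ and $t\perp u$, and set $f(x)=(u'x)e^{it'x}$. By orthogonality, $Ef(X_m)=0$ whenever step $m$ uses $u$, which happens once every $2^{k+1}$ steps. Since

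$$|f(x)-f(y)|\le\|x-y\|\,(1+\|t\|\,\|y\|),$$

it follows as before that $Ef(X_n)\to0$.

Let $Y$ be a subsequential limit. Its characteristic function $\varphi$ is continuously differentiable because $E\|Y\|<\infty$. Uniform integrability gives $Ef(Y)=0$, that is, $u'\nabla\varphi(t)=0$. This extends by continuity to all unit vectors $u$ and all $t\perp u$: approximate $u$ by directions $w_k$, and $t$ by its projections onto $w_k^\perp$. So $\varphi$ is constant on every sphere about the origin. □

The last step is the argument behind Eaton's characterization of spherical distributions [2]. Proposition 1 is a subsequential, finite-variance form of the deterministic part of Conjecture 1 in [8]. For general $X$ we do not claim that the whole sequence converges.

(3) Proposition 1 also recovers the classical fact recorded as Theorem 1 in [8]. Let $X$ be uniform on a convex body $K$ with nonempty interior. Conditionally on $\Pi X$, it is uniform on a chord of $K$, so (1) moves the midpoint of that chord to $u^\perp$. By Fubini's theorem, $X_u$ is uniform on the Steiner symmetral of $K$.

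The successive symmetrals are convex, have the volume of $K$, and lie in a fixed ball. By Blaschke's selection theorem, every subsequence has a further subsequence converging to a convex body $L$ of that volume, and the corresponding uniform distributions converge to the one on $L$. For the directions of Proposition 1, $L$ must be a centered ball. Hence the whole sequence converges in distribution to uniform measure on the centered ball with the volume of $K$. When $d=1$, a single step suffices.
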